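# A Sharp Threshold for the Divergence Formula

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $\alpha$ be a computable, positive probability measure on a finite alphabet. Lutz's divergence formula gives the dimension of an $\alpha$-random sequence with respect to a product measure. We ask when it holds with respect to every computable, positive, stationary measure $\nu$ that has an almost sure divergence rate from $\alpha$. We prove that this property survives the insertion of a computable pattern into an $\alpha$-random sequence if and only if the pattern has self-information at most $\log n+O(1)$ in its first $n$ positions. For patterns at the threshold, the property characterizes Martin-Löf randomness. In particular, there is a single computable, positive, stationary, ergodic measure $\nu$ such that every binary sequence $X$, with zeros inserted at the positions $2^k-1$, has $\nu$-dimension $1$ if $X$ is Martin-Löf random and $\nu$-dimension $0$ otherwise.

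## 1 Introduction

The dimension $\dim^\nu(S)$ and the strong dimension $\mathrm{Dim}^\nu(S)$ of a sequence $S\in\Sigma^\infty$ with respect to a probability measure $\nu$ were introduced by Lutz and Mayordomo [12] as constructive forms of Billingsley dimension. They compare the Kolmogorov complexity $\mathrm K(w)$ of the prefixes of $S$ with the self-information $\mathcal I_\nu(w)=\log(1/\nu(w))$. Lutz [11] proved the *divergence formula*

$$\dim^\nu(S)=\mathrm{Dim}^\nu(S)=\frac{\mathcal H(\alpha)}{\mathcal H(\alpha)+\mathcal D(\alpha\|\nu)}\tag{1.1}$$

for computable, positive product measures $\alpha,\nu$ and $\alpha$-random $S$. Here $\mathcal H$ is entropy and $\mathcal D$ is Kullback–Leibler divergence. He also proved its finite-state version for $\alpha$-normal $S$.

For product measures, (1.1) uses little of the randomness of $S$. It depends only on letter frequencies and on the growth rate of Kolmogorov complexity, so any computable pattern of density zero can be inserted without effect. Lutz notes that dimension $1$ does not imply randomness.

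This paper determines how much of this slack remains when $\nu$ has memory. The source $\alpha$ is still a computable, positive product measure. Call $\nu$ *admissible* if it is computable, positive and stationary, and

$$\mathcal D(\alpha\|\nu)=\lim_{n\to\infty}\frac1n\log\frac{\alpha(X{\restriction}n)}{\nu(X{\restriction}n)}\tag{1.2}$$

exists and is constant for $\alpha$-almost every $X$. The value $\infty$ is allowed. Some such condition is needed to state (1.1), since divergence rates can fail to exist [13].

A *pattern* $z$ assigns letters to a set $A\subseteq\mathbb N$ with infinite complement. We write $z*X$ for the sequence that agrees with $z$ on $A$ and lists the letters of $X$ in the other positions. Put

$$\mathcal I_z(n)=\sum_{a\in A,\ a<n}\log\frac1{\alpha(z(a))},\qquad \tau(z)=\limsup_{n\to\infty}\big(\mathcal I_z(n)-\log n\big).$$

Our first main result is an exact threshold. If $z$ is computable and $R$ is $\alpha$-random, then $z*R$ satisfies (1.1) for every admissible $\nu$ if and only if

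$$\mathcal I_z(n)\le\log n+O(1).\tag{1.3}$$

Any unbounded excess over $\log n$, however slow or infrequent, destroys the formula.

Our second main result is a converse to the divergence formula. If $z$ is computable and $-\infty<\tau(z)<\infty$, then there is an admissible, ergodic $\nu$ such that

$$\dim^\nu(z*X)=\begin{cases}1&\text{if }X\text{ is }\alpha\text{-random},\\0&\text{otherwise}\end{cases}\tag{1.4}$$

for every $X$ with letter frequencies $\alpha$. For the fair coin, with zeros at the positions $2^k-1$, (1.4) holds for every $X$. Both results also hold for finite-state dimension. In contrast, computable randomness suffices for the finite-state formula once $\mathcal I_z(n)\le\log n-2\log\log n+O(1)$.

The measure in (1.4) has very small conditional probabilities. Our third main result shows, for the fair coin example, that these are not the source of the converse. A single admissible measure with conditional probabilities bounded away from $0$ also detects randomness through (1.1), among sequences with the correct letter frequencies.

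The closest earlier results concern ergodic theorems. Hochman [8] and Hoyrup [9] proved the Shannon–McMillan–Breiman theorem for Martin-Löf random sequences, which is the case of equal source and reference measures. V'yugin [14] showed that arbitrarily slow growth of randomness deficiency can destroy the ergodic theorem for a suitably constructed source. Martin-Löf randomness has been characterized by Birkhoff's theorem for semicomputable observables [2, 5] and for nonergodic transformations [6]. Inserting zeros into a random sequence is a standard device (see [3]). We know of no earlier threshold like (1.3) or characterization like (1.4).

The scale $\log n$ has a simple explanation. A stationary measure does not know where the origin is, and the first $n$ positions of the pattern occur by chance about $n2^{-\mathcal I_z(n)}$ times among $n$ shifts. Comparing a planted copy with chance copies by a second moment estimate is standard in detection theory (see [1]). The difficulty is that, at the threshold, the number of chance copies has bounded mean and is not concentrated. We restore concentration by averaging over the letters to the left of the origin, which no prefix reveals.

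Section 2 fixes definitions. Section 3 proves that (1.3) is sufficient. Section 4 proves its necessity and (1.4), and section 5 proves the third result. Two technical proofs are in the appendix.

## 2 Preliminaries

### 2.1 Notation and setting

The alphabet $\Sigma$ is finite, with at least two letters, and logarithms are base $2$. We write $\lambda$ for the empty string, $S[i..j)$ for the letters in positions $i,\dots,j-1$, and $S{\restriction}n=S[0..n)$.

Fix a computable, positive probability measure $\alpha$ on $\Sigma$, identify it with its product measure, and let $\rho=\max_b\alpha(b)<1$. The set $\mathrm{FREQ}^\alpha$ consists of the sequences with limiting letter frequencies $\alpha$. A sequence is *$\alpha$-normal* if each string $u$ has limiting frequency $\alpha(u)$ among its consecutive blocks of length $|u|$. We write $\xi=(\xi_i)_{i\in\mathbb Z}$ for independent random letters with law $\alpha$. The expression $z*\xi$ uses $\xi_0\xi_1\cdots$.

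A pattern $z:A\to\Sigma$ is *computable* if $A$ is decidable and $z$ is computable on $A$. Positions outside $A$ are *free*. Put

$$A_n=A\cap[0,n),\qquad q(n)=2^{-\mathcal I_z(n)},\qquad \Lambda(n)=nq(n).$$

Then (1.3), $\tau(z)<\infty$, and $\inf_{n\ge1}\Lambda(n)>0$ are equivalent. They imply $|A_n|=O(\log n)$.

### 2.2 Stationary measures

A probability measure $\nu$ on $\Sigma^\infty$ is *positive* if $\nu(w)>0$ for all $w$, and *strongly positive* if $\inf_{w,b}\nu(wb)/\nu(w)>0$. It is *stationary* if $\nu(w)=\sum_b\nu(bw)$ for all $w$. In that case

$$\mathcal I_\nu(v)\le\mathcal I_\nu(w)\quad\text{whenever }v\text{ is a substring of }w.\tag{2.1}$$

If $\nu$ is admissible, then $\mathcal I_\nu(\xi{\restriction}n)/n\to\mathcal H(\alpha)+\mathcal D(\alpha\|\nu)$ almost surely. The nonnegative martingale $\nu(\xi{\restriction}n)/\alpha(\xi{\restriction}n)$ is almost surely bounded, so $\mathcal D(\alpha\|\nu)\ge0$.

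### 2.3 Randomness and dimensions

An *$s$-$\nu$-gale* is a function $d:\Sigma^*\to[0,\infty)$ with

$$d(w)\nu(w)^s=\sum_{b\in\Sigma}d(wb)\nu(wb)^s.$$

It *succeeds* on $S$ if it is unbounded on the prefixes of $S$, and *succeeds strongly* if it tends to infinity on them. The dimensions $\dim^\nu(S)$ and $\mathrm{Dim}^\nu(S)$ are the infima of the $s$ for which a lower semicomputable $s$-$\nu$-gale succeeds, respectively succeeds strongly, on $S$.

The finite-state dimensions $\dim^\nu_{\rm FS}$ and $\mathrm{Dim}^\nu_{\rm FS}$ instead use the gales $B(w)/\nu(w)^s$. Here a finite automaton has a rational probability measure on $\Sigma$ at each state, and $B(w)$ is the product of the probabilities it assigns to the letters of $w$. The *finite-state formula* is (1.1) for these dimensions.

"Random" means Martin-Löf random. We use these standard facts (see [4]).

- An $\alpha$-random $R$ lies in $\mathrm{FREQ}^\alpha$ and satisfies $\mathrm K(R{\restriction}n)\ge\mathcal I_\alpha(R{\restriction}n)-O(1)$.
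- It lies in only finitely many terms of any computable sequence of clopen sets with summable measures.
- There are uniformly computably enumerable, prefix-free sets $V_1,V_2,\dots$ with $\sum_{v\in V_M}\alpha(v)\le2^{-M}$ such that every nonrandom sequence has a prefix in every $V_M$.

A sequence is *computably $\alpha$-random* if no computable $1$-$\alpha$-gale succeeds on it.

The next lemma, proved in the appendix, adapts the reasoning of [11] to general $\nu$.

**Lemma 2.1.** *Let $\nu$ be computable and positive, let $S\in\Sigma^\infty$, and let $h=\limsup_n\mathcal I_\nu(S{\restriction}n)/n$.*

1. *$\dim^\nu(S)\le\dim^\nu_{\rm FS}(S)$. Both are $0$ if $h=\infty$. Both are at most $\mathcal H(\alpha)/h$ if $h>0$ and $S\in\mathrm{FREQ}^\alpha$.*
2. *If $S$ is $\alpha$-normal and $\mathcal I_\nu(S{\restriction}n)/n\to h>0$, then both finite-state dimensions equal $\mathcal H(\alpha)/h$. If also $\mathrm K(S{\restriction}n)\ge\mathcal H(\alpha)n-o(n)$, then all four dimensions do.*
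3. *If $S\notin\mathrm{FREQ}^\alpha$, then $\dim^\alpha_{\rm FS}(S)<1$.*

## 3 Divergence formula for sequences with inserted patterns

This section proves that (1.3) is sufficient. We first describe the tests that a stationary measure can perform.

**Definition.** For $W\subseteq\Sigma^*$, let $W_k=\{w\in W:2^{k-1}<|w|\le2^k\}$. Let $p_k(W)$ be the probability that some member of $W_k$ starts in $\xi$ at a position in $[0,2^k)$. The set $W$ is *thin* if $\sum_kp_k(W)<\infty$.

Subsets of thin sets are thin. By the union bound, $W$ is thin if $\sum_{w\in W}|w|\alpha(w)<\infty$.

**Lemma 3.1.** *If $W$ is not thin and $\delta>0$, then almost surely there are arbitrarily long $w\in W$ that start in $\xi$ at a position in $[0,\delta|w|]$.*

*Proof.* Fix $r\ge1$ with $2^{2-r}\le\delta$. For $k\ge r$, consider the event that a member of $W_k$ starts in $[2^{k-r},2^{k-r+1})$. By stationarity its probability is at least $2^{-r}p_k(W)$. It depends only on the positions in $[2^{k-r},2^{k+1})$, so these events are independent within each residue class of $k$ modulo $r+1$. The probabilities have infinite sum in some class. Apply the second Borel–Cantelli lemma. ∎

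**Lemma 3.2.** *Suppose that $S$ has only finitely many prefixes in each decidable thin set. Then $S$ is $\alpha$-normal, and for every admissible $\nu$,*

$$\mathcal I_\nu(S{\restriction}n)/n\to\mathcal H(\alpha)+\mathcal D(\alpha\|\nu).$$

*Proof.* For rational $c>\alpha(u)$, the strings in which $u$ has block frequency above $c$ form a decidable set, which is thin by Hoeffding's inequality. The same holds for lower deviations. This gives normality.

Let $h=\mathcal H(\alpha)+\mathcal D(\alpha\|\nu)$. For $c>h$, the set $\{w:\mathcal I_\nu(w)>c|w|\}$ is thin. Otherwise Lemma 3.1 and (2.1) would give $h\ge c/(1+\delta)$ for every $\delta>0$.

For $0<c<h$, the set $\{w:\mathcal I_\nu(w)<c|w|\}$ is also thin. Choose $c'\in(c,h)$ and $\delta>0$ with $(1-2\delta)c'>c$. For some $N$, the event

$$\mathcal I_\nu(\xi[t..t+n))\ge c'n\quad\text{for all }n\ge N$$

has positive probability, independent of $t$. By the ergodic theorem, almost surely it occurs for some $t\in[\delta\ell,2\delta\ell]$ whenever $\ell$ is large. Hence every sufficiently long $w$ starting in $[0,\delta|w|]$ has a suffix with self-information at least $c'(1-2\delta)|w|$. By (2.1), $\mathcal I_\nu(w)>c|w|$. Lemma 3.1 now gives thinness.

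Since $\nu$ is computable, a decidable set can be placed between the sets defined by any two distinct rational thresholds on the same side of $h$. The stated limit follows. ∎

We next compare occurrences of a set of strings with and without the pattern. Define

$$\Delta_n=\{a-a':a,a'\in A_n,\ a>a'\},\qquad \pi_n(e)=\prod_{a\in A_n,\ a-e\notin A}\alpha(z(a)),$$

$$\Omega(n)=\sum_{e\in\Delta_n}\pi_n(e),\qquad \bar q(n)=\frac1n\sum_{i=0}^{n-1}q(i).$$

The quantity $\Omega(n)$ measures self-overlap, much as the correlation polynomial of Guibas and Odlyzko [7] does for a string.

**Lemma 3.3 (insertion inequality).** *Let $z$ be any pattern, $n\ge1$, and $E\subseteq\Sigma^n$. Let $p$ be the probability that some member of $E$ starts in $\xi$ at a position in $[0,n)$. Then*

$$\Pr[(z*\xi){\restriction}n\in E]\le\Big(12+\frac4{\Lambda(n)}\Big)p+\frac{\bar q(n)+3\Omega(n)}{\Lambda(n)}.$$

*Proof.* We omit the argument $n$ from $\Lambda$, $\bar q$ and $\Omega$. Let $E_j$ be the event $\xi[j..j+n)\in E$. Let $F_j$ be the event that $\xi_{j+a}=z(a)$ for all $a\in A_n$. We must bound $\Pr[E_0\mid F_0]$.

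Put $N_j=\sum_{i=0}^{n-1}\mathbf 1_{F_{j-i}}$ and

$$Y=\mathrm E[N_0\mid\xi_0,\xi_1,\dots]=\sum_{i=0}^{n-1}Y_i,$$

where

$$Y_i=q(i)\,\mathbf 1\big[\xi_{a-i}=z(a)\text{ for all }a\in A\cap[i,n)\big].$$

Let $r=1+3\Lambda$ and $G_j=E_j\cap F_j\cap\{N_j\le2r\}$. At most $2r$ of $G_0,\dots,G_{n-1}$ occur, because the count $N_j$ at the last one includes all the others. Thus $n\Pr[G_0]\le2rp$.

The events $E_0$ and $F_0$ depend only on nonnegative positions. The conditional Markov inequality therefore gives $\Pr[G_0]\ge\frac12\Pr[E_0\cap F_0\cap\{Y\le r\}]$. Hence

$$\Pr[E_0\cap\{Y\le r\}\mid F_0]\le4rp/\Lambda.\tag{3.1}$$

It remains to bound $\Pr[Y>r\mid F_0]$. On $F_0$ we have $Y=1+Y'+Y''$, where $Y'$ sums the $Y_i$ with $i\in\Delta_n$, and $Y''$ sums the other $Y_i$ with $i\ge1$.

For $e\in\Delta_n$, the positions $a-e\notin A$ are independent of $F_0$. So $\mathrm E[Y_e\mid F_0]=\Pr[F_{-e}\mid F_0]\le\pi_n(e)$, and

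$$\Pr[Y'>\Lambda\mid F_0]\le\Omega/\Lambda.\tag{3.2}$$

The variable $Y''$ reads no position of $A$, so it is independent of $F_0$. We have $\mathrm EY_i=q(n)$ and $\mathrm EY_i^2=q(i)q(n)$. For $e\ge1$ outside $\Delta_n$, the variables $Y_i$ and $Y_{i+e}$ are independent. For $e\in\Delta_n$,

$$\mathrm E[Y_iY_{i+e}]=\mathrm E[Y_i\mathbf 1_{F_{-i-e}}]\le q(n)\pi_n(e),$$

since $Y_i$ does not read the position $a-e-i$ when $a-e\notin A$. It follows that $\mathrm EY''\le\Lambda$ and $\operatorname{Var}Y''\le\Lambda(\bar q+2\Omega)$. By Chebyshev's inequality,

$$\Pr[Y''>2\Lambda\mid F_0]\le(\bar q+2\Omega)/\Lambda.\tag{3.3}$$

Add (3.1), (3.2) and (3.3). ∎

The error term is summable over dyadic lengths even when $\Lambda$ stays bounded. This is proved in the appendix.

**Lemma 3.4.** *Every pattern satisfies $\Omega(n)\le\sum_{m\ge1}m\rho^m$. If $\tau(z)<\infty$, then*

$$\sum_{k\ge0}\frac{\bar q(2^k)+3\Omega(2^k)}{\Lambda(2^k)}<\infty.$$

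For a thin set $W$, let $U_k=\{X:z*X\text{ has a prefix in }W_k\}$. Apply Lemma 3.3 to the strings of length $2^k$ with a prefix in $W_k$, for which $p=p_k(W)$. With Lemma 3.4, this gives

$$\tau(z)<\infty\quad\Longrightarrow\quad\sum_k\alpha(U_k)<\infty.\tag{3.4}$$

**Theorem 3.5 (divergence formula up to the threshold).** *Let $z$ be a computable pattern satisfying (1.3), and let $R$ be $\alpha$-random. Then $z*R$ satisfies both (1.1) and the finite-state formula for every admissible $\nu$.*

*Proof.* If $W$ is decidable and thin, then $(U_k)$ is a computable sequence of clopen sets. By (3.4), $R$ lies in only finitely many of them. So Lemma 3.2 applies to $z*R$. Since $|A_n|=O(\log n)$,

$$\mathrm K((z*R){\restriction}n)\ge\mathrm K(R{\restriction}(n-|A_n|))-O(1)\ge\mathcal H(\alpha)n-o(n).$$

Apply part 2 of Lemma 2.1. ∎

Slightly below the threshold, less randomness is needed.

**Theorem 3.6.** *Let $z$ be computable with $\mathcal I_z(n)\le\log n-2\log\log n+O(1)$, and let $X$ be computably $\alpha$-random. Then $z*X$ satisfies the finite-state formula for every admissible $\nu$.*

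*Proof.* Here $\Lambda(2^k)\ge\eta k^2$ for some $\eta>0$. Choose computable, nondecreasing, unbounded integers $m_k$, for $k\ge1$, such that $\alpha(v)\ge k^{-1/2}$ whenever $|v|=m_k$, and at least $m_k$ positions below $2^k$ are free.

Let $W$ be decidable and thin. Conditioning on a prefix $v$ of length $m_k$ amounts to enlarging the pattern, and the enlarged pattern has $\Lambda(2^k)\ge\eta k^{3/2}$. Lemma 3.3 and the uniform bound on $\Omega$ give

$$\alpha(U_k\mid v)\le C\big(p_k(W)+k^{-3/2}\big),$$

with $C$ independent of $k$ and $v$. Let the integer $C'$ exceed the sum of these bounds. Then

$$d(v)=C'+\sum_{k:\ m_k<|v|}\big(\alpha(U_k\mid v)-\alpha(U_k\mid v{\restriction}m_k)\big)$$

is a computable $1$-$\alpha$-gale that succeeds on every sequence lying in infinitely many $U_k$. Hence $X$ lies in only finitely many, and Lemmas 3.2 and 2.1 apply. ∎

## 4 Sharpness and a zero–one law for randomness

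We now build stationary measures that give very small probability to prescribed strings while keeping divergence rate zero.

**Lemma 4.1.** *Let $\varphi:\Sigma^*\to\mathbb N$ be computable with $\sum_w\varphi(w)\alpha(w)<\infty$. Fix a letter $b$ and an integer $L\ge1$. There are an admissible, ergodic $\nu$ with $\mathcal D(\alpha\|\nu)=0$ and a constant $C$ such that*

$$\mathcal I_\nu(w)\ge\varphi(w)-C$$

*whenever $w$ begins and ends with letters other than $b$ and satisfies at least one of these conditions.*

- *(i) More than $|w|/L$ letters of $w$ differ from $b$.*
- *(ii) There is no $t$ with $1\le t\le|w|/2$ and $w[t..2t)=b^t$.*

*Proof.* Let $\varphi^*(u)$ be the maximum of $\varphi$ on the substrings of $u$. For each integer $M\ge1$, the expected number of pairs $(j,w)$ such that $w$ starts at $j$ in $\xi$ and $0\le j<M\varphi(w)$ is finite. So almost surely all but finitely many occurrences at positions $j\ge0$ have $\varphi(w)\le j/M$. Thus

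$$\varphi^*(\xi{\restriction}n)=o(n)\quad\text{almost surely}.\tag{4.1}$$

For nonempty $u$, put $Q(u)=\alpha(u)|u|^{-3}2^{-\varphi^*(u)}$. Concatenate independent blocks

$$b^{L|u|}\,u\,b^{L|u|},$$

choosing the *core* $u$ with probability proportional to $Q(u)$. We call the two runs of $b$ its *spacers*.

The current core and the position in its block form an irreducible Markov chain. Since $\sum_{|u|=\ell}|u|Q(u)\le\ell^{-2}$, this chain has a stationary distribution. That distribution gives each state with core $u$ the mass $\kappa Q(u)$, for a computable constant $\kappa>0$.

Let $\nu$ be the law of the letters emitted by the stationary chain. It is stationary and ergodic. Its values are uniformly lower semicomputable and sum to $1$ at each length, so they are computable. We have $\nu(u)\ge\kappa Q(u)$, so $\nu$ is positive. By (4.1), the upper limit in (1.2) is almost surely at most $0$. The martingale bound of section 2.2 gives the reverse inequality for the lower limit. Hence $\nu$ is admissible and $\mathcal D(\alpha\|\nu)=0$.

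Consider an occurrence of a string $w$ as in the statement. It begins and ends in cores. Suppose that it meets more than one. Then it contains a whole spacer of every core it meets, so (i) fails. If $t$ of its letters lie in the first core, then $w[t..2t)=b^t$, so (ii) fails too. Thus $w$ lies in a single core $u$, and $\varphi^*(u)\ge\varphi(w)$. Therefore

$$\nu(w)\le\kappa\sum_{u\ne\lambda}\alpha(u)|u|^{-2}2^{-\varphi(w)}\le2\kappa\,2^{-\varphi(w)}.\qquad∎$$

**Theorem 4.2.** *Let $z$ be a computable pattern with $\tau(z)>-\infty$. There is an admissible, ergodic $\nu$ with $\mathcal D(\alpha\|\nu)=0$ such that the following hold whenever $S=z*X\in\mathrm{FREQ}^\alpha$.*

1. *If $\tau(z)=\infty$, then $\dim^\nu(S)=\dim^\nu_{\rm FS}(S)=0$.*
2. *If $\tau(z)<\infty$, then both of these dimensions are $1$ when $X$ is $\alpha$-random, and both are $0$ otherwise.*

*Proof.* The set $A$ is infinite, and $\Lambda$ increases on every interval on which $q$ is constant. Hence $\liminf_{a\in A}\Lambda(a+1)=2^{-\tau(z)}$. Some letter $c$ occurs infinitely often in $z$ and gives the same lower limit along its own positions. Let $a^*$ be the first of these positions. Choose $b\ne c$, and choose $L$ with $1/L<1-\alpha(b)$.

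We choose computable sequences of strings $v_j$, integers $M_j$, and strictly increasing lengths $n_j$. We require that $z(n_j-1)=c$, that at least $|v_j|$ positions below $n_j$ be free, and that

$$\sum_jM_j\Lambda(n_j)\alpha(v_j)<\infty.\tag{4.2}$$

In case 1, take $v_j=\lambda$ and $M_j=j$, and search for $n_j$ with $\Lambda(n_j)<2^{-j}$.

In case 2, let $(v_j,M_j)$ enumerate without repetition the pairs $(v,M)$ with $v\in V_M$. Search for $n_j$ with $\Lambda(n_j)$ below a fixed rational greater than $2^{-\tau(z)}$. Then (4.2) holds because $\sum_MM2^{-M}<\infty$.

Set $\varphi(w)=M_jn_j$ if $w=(z*X)[a^*..n_j)$ for some $X$ extending $v_j$. Set $\varphi(w)=0$ for all other $w$. The length of $w$ determines $j$, so $\varphi$ is well defined and computable. The strings assigned to $j$ have total $\alpha$-measure at most $(\min_x\alpha(x))^{-a^*}q(n_j)\alpha(v_j)$. By (4.2), Lemma 4.1 applies and gives $\nu$.

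Now let $S=z*X\in\mathrm{FREQ}^\alpha$, and in case 2 let $X$ be nonrandom. The $M_j$ for which $X$ extends $v_j$ are unbounded. For large such $j$, the string $S[a^*..n_j)$ begins and ends with $c$ and satisfies (i). By (2.1),

$$\mathcal I_\nu(S{\restriction}n_j)\ge M_jn_j-C.$$

Part 1 of Lemma 2.1 gives dimension $0$. For random $X$ in case 2, Theorem 3.5 gives dimension $1$. ∎

**Theorem 4.3 (threshold and converse).** *Let $z$ be a computable pattern.*

1. *If $R$ is $\alpha$-random, then $z*R$ satisfies (1.1) for every admissible $\nu$ if and only if $\mathcal I_z(n)\le\log n+O(1)$.*
2. *If $-\infty<\tau(z)<\infty$ and $X\in\Sigma^\infty$, then $z*X$ satisfies (1.1) for every admissible $\nu$ if and only if $X$ is $\alpha$-random.*

*Both statements also hold for the finite-state formula.*

*Proof.* By parts 1 and 3 of Lemma 2.1, a sequence outside $\mathrm{FREQ}^\alpha$ violates both formulas for $\nu=\alpha$. Combine this with Theorems 3.5 and 4.2. ∎

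Let $\mu$ be the uniform measure on $\{0,1\}$, and let $z_2$ put zeros at the positions $0,1,3,7,\dots$.

**Corollary 4.4 (zero–one law).** *For $\alpha=\mu$ and $z=z_2$, there is an admissible, ergodic $\nu$ such that (1.4) and its finite-state version hold for every $X\in\{0,1\}^\infty$.*

*Proof.* Here $\mathcal I_z(n)=\lfloor\log n\rfloor+1$, so $\tau(z)=1$. In the proof of Theorem 4.2 we have $c=0$, $b=1$ and $a^*=0$. Every interval $[t,2t)$ with $t\ge1$ meets $A$, so condition (ii) always holds. The frequency hypothesis was used only to obtain (i). ∎

The threshold also has a form without computability. Call $f:\Sigma^*\to\mathbb R$ *subadditive* if $f(uv)\le f(u)+f(v)$. Kingman's theorem [10] says that $f(\xi{\restriction}n)/n$ then converges almost surely to $f_\alpha=\inf_n\mathrm Ef(\xi{\restriction}n)/n$.

**Corollary 4.5.** *An arbitrary pattern $z$ satisfies (1.3) if and only if, for every subadditive $f$, we have $f((z*\xi){\restriction}n)/n\to f_\alpha$ almost surely.*

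*Proof.* For $c>f_\alpha$, the set $\{w:f(w)>c|w|\}$ is thin. Indeed, cut $w$ into blocks of a length $\ell$ with $\mathrm Ef(\xi{\restriction}\ell)<c\ell$, and apply Hoeffding's inequality. For $c<f_\alpha$, the set $\{w:f(w)<c|w|\}$ is thin by Lemma 3.1 and Kingman's theorem, since $f(vw)\le f(w)+O(|v|)$. Sufficiency follows from (3.4) and the Borel–Cantelli lemma.

If (1.3) fails, choose increasing $n_j$ with $\Lambda(n_j)<2^{-j}$. Give weight $jn_j$ to each string of length $n_j$ that agrees with $z$. Let $-f(u)$ be the largest total weight of nonoverlapping occurrences of such strings in $u$. Then $f$ is subadditive and $f_\alpha\ge-\sum_jj\Lambda(n_j)>-\infty$. However, $f((z*X){\restriction}n_j)\le-jn_j$ for every $X$. ∎

## 5 Strongly positive measures and randomness

The Kolmogorov complexity characterizations in [12] are stated for strongly positive measures. This section proves a converse within that class.

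**Theorem 5.1.** *Let $\alpha=\mu$. There is an admissible, ergodic, strongly positive $\nu$ such that, for every $X\in\mathrm{FREQ}^\mu$, the sequence $z_2*X$ satisfies (1.1) for $\nu$ if and only if $X$ is random.*

*Proof.* Take $\varphi$ from the proof of Theorem 4.2 for $z=z_2$. Let $W=\{w\ne\lambda:\varphi(w)\ge M|w|\}$, with $M$ so large that

$$\sum_{w\in W}|w|\mu(w)\le\tfrac14.\tag{5.1}$$

This set is decidable, and its members agree with $z_2$. If $X$ is nonrandom, then $z_2*X$ has infinitely many prefixes in $W$. Say that an occurrence of $w\in W$ starting at $j$ *marks* the positions in $[j+|w|,j+2|w|)$. Whether a position is marked depends only on earlier bits.

Let $\gamma_0,\gamma_1$ be the coins with $\gamma_0(0)=1/8$ and $\gamma_1(0)=2^{-20}$. Put $h_i=1+\mathcal D(\mu\|\gamma_i)$, so that $h_0<2$ and $h_1>10$.

*The measure.* Take independent uniform variables $u_t\in[0,1]$, for $t\in\mathbb Z$. We seek a sequence $y$ in which $y_t=0$ exactly when $u_t<\gamma_i(0)$, where $i=1$ if $t$ is marked in $y$ and $i=0$ otherwise.

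Call $t$ a *restart* if for every $\ell\ge1$ there is $a\in A_{\lceil\ell/2\rceil}$ with $u_{t-\ell+a}\ge1/8$. This event depends only on variables before $t$, and it fails with probability at most

$$2\sum_{m\ge1}8^{-\lfloor\log m\rfloor-1}=\tfrac13.$$

An occurrence starting at $t-\ell$ that marks a position at or after $t$ has length at least $\lceil\ell/2\rceil$. If $t$ is a restart, this is impossible, since one of its required zeros is forced to be $1$.

Restarts almost surely occur arbitrarily far to the left. Running the rule from these restarts gives consistent results and defines $y$ uniquely. Its law $\nu$ is stationary and ergodic. Each bit has conditional law $\gamma_0$ or $\gamma_1$ given the past, so $\nu$ is strongly positive.

The series above has computable tails. Hence we can compute the probability that $[-N,0]$ contains a restart and $y{\restriction}|w|=w$. These probabilities increase to $\nu(w)$. Thus $\nu$ is lower semicomputable, and so computable.

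*Admissibility.* Let $G(w)$ be the product of the conditional probabilities of the bits of $w$, using only marks from occurrences that start at nonnegative positions. Restarting at $0$ gives $\nu(w)\ge\frac23G(w)$.

For an upper bound, fix any past. An occurrence starting in that past marks an interval $[s,t)$ with $t>2s$. Within $[0,n)$, the union of these intervals therefore has $O(\log n)$ components $[s_i,t_i)$, whose endpoints sum to $O(n)$. Both bounds are uniform in the past.

Let $Z_n$ be the sum of

$$\log\frac{\gamma_1(\xi_t)}{\gamma_0(\xi_t)}+h_1-h_0$$

over the $t\in[0,n)$ that $G$ treats as unmarked. This is a martingale with bounded increments, so $Z_n=o(n)$ almost surely. The additional marks increase the logarithm of the probability of $\xi{\restriction}n$ by at most $\sum_i(Z_{t_i}-Z_{s_i})$. This is $o(n)$ uniformly in the past. Averaging over pasts, and using the lower bound, gives

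$$\mathcal I_\nu(\xi{\restriction}n)=-\log G(\xi{\restriction}n)+o(n).$$

By (5.1), almost surely only finitely many occurrences in the two-sided sequence $\xi$ start at a negative position and mark a nonnegative one. By the ergodic theorem and (5.1), the marks used by $G$ thus have a constant density $\theta\le1/4$. The strong law for martingales now gives

$$\mathcal I_\nu(\xi{\restriction}n)/n\to h_0+\theta(h_1-h_0)<h_1/2.\tag{5.2}$$

So $\nu$ is admissible, and Theorem 3.5 covers random $X$.

*Nonrandom sequences.* Let $X\in\mathrm{FREQ}^\mu$ be nonrandom, and let $S=z_2*X$. For infinitely many $n$ we have $S{\restriction}n\in W$. All of $[n,2n)$ is then marked, whatever the past, so

$$\mathcal I_\nu(S{\restriction}2n)\ge\mathcal I_{\gamma_1}(S[n..2n))=h_1n+o(n).$$

Lemma 2.1 gives $\dim^\nu(S)\le2/h_1$. By (5.2), this is less than the value in (1.1). ∎

We have not determined which sequences $X$ make $z*X$ satisfy the formula for every admissible $\nu$ when $\mathcal I_z(n)-\log n$ tends to $-\infty$ too slowly for Theorem 3.6 to apply.

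## A Appendix: Technical proofs

**Proof of Lemma 2.1.** If $B(w)/\nu(w)^s$ succeeds, or succeeds strongly, then so does the computable gale obtained by increasing $s$ to a rational. Each constructive dimension is therefore at most its finite-state counterpart.

For a positive rational measure $\gamma$ on $\Sigma$, the one-state gale $\gamma(w)/\nu(w)^s$ has logarithm $s\mathcal I_\nu(w)-\mathcal I_\gamma(w)$. If $h=\infty$, it succeeds for every $s>0$. If $S\in\mathrm{FREQ}^\alpha$, taking $\gamma$ close to $\alpha$ proves the rest of part 1 and the upper bounds in part 2.

For the lower bounds, assume $h<\infty$. By [11], an $\alpha$-normal $S$ has $\dim^\alpha_{\rm FS}(S)=1$. So $B(w)/\alpha(w)^t$ is bounded along $S$ for every finite-state $B$ and every $t<1$. Thus $-\log B(S{\restriction}n)\ge\mathcal H(\alpha)n-o(n)$, and success of $B/\nu^s$ implies $sh\ge\mathcal H(\alpha)$.

Now let $d$ be a lower semicomputable $s$-$\nu$-gale, and let $t>s$ be rational. Then $\sum_{|w|=n}d(w)\nu(w)^t\le d(\lambda)$. The coding theorem gives

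$$\mathrm K(w)\le t\,\mathcal I_\nu(w)-\log d(w)+O(\log|w|).$$

Under the complexity hypothesis, success on $S$ implies $th\ge\mathcal H(\alpha)$. Letting $t$ decrease to $s$ completes part 2.

For part 3, the letter frequencies of $S$ have a limit point $\beta\ne\alpha$. Choose a positive rational $\gamma$ with $\sum_b\beta(b)\log(\gamma(b)/\alpha(b))>0$. Then $\gamma(w)/\alpha(w)^s$ succeeds on $S$ for some $s<1$. ∎

**Proof of Lemma 3.4.** List $A$ as $a_0<a_1<\cdots$. For each positive difference $e$ of elements of $A$, let $m(e)$ be the least $m$ with $a_m-e\in A$. At most $m$ differences have $m(e)=m$. We have $e\in\Delta_n$ exactly when $a_{m(e)}<n$. In that case $a_0,\dots,a_{m(e)-1}$ all contribute factors to $\pi_n(e)$, so $\pi_n(e)\le\rho^{m(e)}$. This proves the uniform bound on $\Omega$.

Now assume that $\Lambda(n)\ge\eta>0$ for all $n\ge1$.

*The terms involving $\bar q$.* We have

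$$\bar q(n)=q(n)+\frac1n\sum_{i<n}(i+1)\big(q(i)-q(i+1)\big).$$

Since $\sum_{k:\,2^k\ge i+1}(i+1)2^{-k}\le2$,

$$\sum_k\frac{\bar q(2^k)}{\Lambda(2^k)}\le\sum_k2^{-k}+\frac2\eta\sum_i\big(q(i)-q(i+1)\big)\le2+\frac2\eta.$$

*The terms involving $\Omega$.* Fix $e$. For $2^k>a_{m(e)}$, let $s_k$ be the number of factors in $\pi_{2^k}(e)$. Then $s_k$ is nondecreasing, $s_k\ge m(e)$, and $\pi_{2^k}(e)\le\rho^{s_k}$. We claim that

$$\sum_{k:\ s_k=s}\frac1{\Lambda(2^k)}\le C\tag{A.1}$$

for every $s$, where $C$ depends only on $\rho$ and $\eta$.

It suffices to bound the sum over $u\le k\le v$ when $s_u=s_v$. Every $a\in A\cap[2^u,2^v)$ then has $a-e\in A$. Also $e\le a_{m(e)}<2^u$. Let $N=1+\max A_{2^v}$.

If $2^k\ge N$, then $q(2^k)=q(N)\ge\eta/N$. These $k$ contribute at most $2/\eta$ in total.

If $2^k<N$, put $x=N/2^k$. All terms of the progression $N-1,\ N-1-e,\ N-1-2e,\dots$ that are at least $2^k$ lie in $A$. There are $\lceil(N-2^k)/e\rceil\ge x-1$ of them. Hence $\eta/N\le q(N)\le\rho^{x-1}q(2^k)$, which gives

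$$\frac1{\Lambda(2^k)}\le\frac{x\rho^{x-1}}\eta.$$

Each interval $(2^j,2^{j+1}]$ contains at most one of these values $x$. So these $k$ contribute at most $\eta^{-1}\sum_{j\ge0}2^{j+1}\rho^{2^j-1}$. This proves (A.1).

Summing over $s$ and then over $e$,

$$\sum_k\frac{\Omega(2^k)}{\Lambda(2^k)}\le C\sum_{m\ge1}m\sum_{s\ge m}\rho^s<\infty.\qquad∎$$
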